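# Differential Privacy from Average-Case Stability with a Linear Number of Likelihood Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider any randomized algorithm on $m$ sample points whose output density can be evaluated exactly. For $\epsilon\le1$ we build from it an algorithm on $N=O(m\epsilon^{-1}\log^2(3/\delta)\log(1/\beta))$ records which is $(\epsilon,\delta)$-differentially private on all inputs and evaluates the density at most $N$ times. On i.i.d. data the two output laws are within total variation distance $\beta+O(\mathcal I\log^2(3/\delta))$. Here $\mathcal I$ measures, summed over the $m$ positions, how often resampling one point lowers the density by more than a fixed factor. In particular, Gaussian noise for a black-box learner can be calibrated to a high-probability bound on its sensitivity while privacy holds in the worst case. The proof uses a Markov chain test which enforces a generalization inequality for unbounded losses.

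## Keywords

Differential Privacy, Average-Case Stability, Concentration Inequality, Reversible Markov Chain, Output Perturbation

## 1. Introduction

Differential privacy [1] is usually obtained by adding noise in proportion to the largest change that one record can cause. This was done for regularized empirical risk minimization in [2], and Nie and Wang [3] took the same approach to kernel least squares. For many algorithms the largest change is infinite or unknown, although the change on random data is small.

Several general remedies exist. Smooth sensitivity [4] and propose-test-release [5] require a search over nearby data sets, and fast substitutes have been designed for particular estimators, as in [6]. The wrappers in [7] [8] [9] inspect all ways of deleting about $\epsilon^{-1}\log(1/\delta)$ records, which takes superpolynomial time for the usual values of $\delta$. Related deletion arguments appear in the recent sample complexity results [10] [11]. Sample-and-aggregate [4] is fast, but it compares outputs on disjoint samples. For an average of $m$ points, these are about $\sqrt m$ times farther apart than outputs on neighboring samples. Passing through replicability [12] squares the sample size. Estimating the sensitivity by simulation [13] protects only most data sets.

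In this paper we give a general method with worst-case privacy, a sample size linear in $m$, and a linear number of calls. It requires exact evaluation of the output density, and it is accurate when the algorithm is stable on random neighboring samples.

We use the following model. The sample space $Z$ and the output space $\mathcal H$ are standard Borel spaces. An algorithm $\mathcal A$ maps $\mathbf z=(z_1,\dots,z_m)\in Z^m$ to a random $h\in\mathcal H$. Throughout, it has a finite, jointly measurable density $p(h|\mathbf z)$ with respect to a $\sigma$-finite measure $\omega$. Sampling and real arithmetic are exact. Two data sets are neighbors if they differ in one record.

**Definition 1** *An algorithm $\mathcal B$ is $(\epsilon,\delta)$-differentially private if, for all neighbors $\mathbf s,\mathbf s'$ and all events $O$,*
$$\Pr\{\mathcal B(\mathbf s)\in O\}\le e^\epsilon\Pr\{\mathcal B(\mathbf s')\in O\}+\delta .$$

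**Definition 2** *Let $\mathbf z\sim\rho^m$, and let $\mathbf z^{(i)}$ be $\mathbf z$ with its $i$th entry drawn again from $\rho$. For $b\ge1$, the instability of $\mathcal A$ under $\rho$ is*
$$\mathcal I_b(\mathcal A,\rho)=\sum_{i=1}^m\mathbb E\int\big(p(h|\mathbf z)-b\,p(h|\mathbf z^{(i)})\big)_+\,d\omega(h).$$

A $(\log b,\delta_0)$-differentially private algorithm has $\mathcal I_b\le m\delta_0$. The quantity $\mathcal I_b$, however, concerns only one distribution and only random neighbors.

Our starting point is the inequality behind Theorem 1 of [3]. If $\mathcal A$ is $(\epsilon,0)$-differentially private, $\mathbf z\sim\rho^m$ and $h=\mathcal A(\mathbf z)$, then every $g\ge0$, bounded or not, satisfies
$$\mathbb E\,\frac1m\sum_{i=1}^m g(h,z_i)\le e^\epsilon\,\mathbb E\int_Z g(h,z)\,d\rho. \tag{1}$$
We read this implication backwards. Section 2 enforces an inequality of this kind on an arbitrary algorithm, and Section 3 derives privacy from it. Section 4 contains the error analysis, the main result (Theorem 2) and two lower bounds.

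## 2. Concentration Inequality

Suppose that (1) holds for every $\rho$, with a constant $C$ in place of $e^\epsilon$. Run $\mathcal A$ on $m$ uniform draws from $N>Cm$ distinct records, and take $g(h,z)=\mathbf 1\{h\in O,\ z=s\}$. Then the runs that read the record $s$ carry at most a fraction $Cm/N$ of the probability of $O$. The other runs are unaffected when $s$ changes, so the resampled algorithm is private. We therefore look for a test that enforces something like (1).

Fix an integer $b\ge1$ and a distribution $\rho$. For an output $h$ put
$$\nu(d\mathbf z)=p(h|\mathbf z)\rho^m(d\mathbf z),\qquad \mu_0(h)=\nu(Z^m),\qquad\langle\varphi,\psi\rangle=\int\varphi\psi\,d\nu .$$
The joint law of sample and output is $\nu(d\mathbf z)\,\omega(dh)$, so we may assume $0<\mu_0(h)<\infty$. The test keeps $h$ fixed and moves through the samples with $p(h|\mathbf z)>0$.

A *move at position $i$* from the state $\mathbf z$ has three steps.

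1. Put $\zeta_0=z_i$ and draw $\zeta_1,\dots,\zeta_b$ independently from $\rho$. Let $\mathbf z_c$ be $\mathbf z$ with $\zeta_c$ in position $i$, and let $w_c=p(h|\mathbf z_c)$.
2. Lay arcs of lengths $w_0,\dots,w_b$, in this order, around a circle of circumference $\sum_c w_c$. Choose a uniform point of arc $0$.
3. If its antipode lies in arc $c\ne0$, the move succeeds and the new state is $\mathbf z'=\mathbf z_c$. Otherwise the move fails.

Given the $\zeta_c$, the probability of failure is
$$(w_0-w_1-\dots-w_b)_+/w_0. \tag{2}$$
Geometric rules of this type, which avoid staying in place, were used by Suwa and Todo [14]. We write $\mathbb E[\xi;E]$ for $\mathbb E[\xi\mathbf 1_E]$, and a subscript on $\mathbb E$ indicates the starting state.

**Lemma 1** *Let $Y$ be the multiset $\{\zeta_0,\dots,\zeta_b\}$. For every measurable $\Psi\ge0$,*
$$\int\mathbb E_{\mathbf z}[\Psi(\mathbf z,\mathbf z',Y);\text{success}]\,d\nu=\int\mathbb E_{\mathbf z}[\Psi(\mathbf z',\mathbf z,Y);\text{success}]\,d\nu .$$

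*Proof.* Fix the entries outside position $i$. Let $\Lambda_{cd}=\Lambda_{dc}$ be the length of the set of points in arc $c$ whose antipodes lie in arc $d$. The move goes to $\mathbf z_c$ with probability $\Lambda_{0c}/w_0$, and $\nu$ contributes the factor $w_0$. So the left side is
$$\sum_{c=1}^b\int\Lambda_{0c}\,\Psi(\mathbf z_0,\mathbf z_c,Y)\,d\rho^{b+1}.$$
In the $c$th term, relabel the points cyclically so that $\zeta_c$ receives the label $0$. This preserves $\rho^{b+1}$ and $Y$, and only rotates the circle. The integrand becomes $\Lambda_{0,-c}\Psi(\mathbf z_{-c},\mathbf z_0,Y)$, with labels modulo $b+1$. Summing over $c$ gives the right side. ∎

Hence $T_i\psi(\mathbf z)=\mathbb E_{\mathbf z}[\psi(\mathbf z');\text{success}]$ is self-adjoint for $\langle\cdot,\cdot\rangle$, and $T_i1\le1$. A *round* consists of moves at positions $1,\dots,m,m,\dots,1$. Its operator $P=T_1\cdots T_mT_m\cdots T_1$ is also self-adjoint. A *leg* consists of $n$ rounds. A leg started at $\mathbf z$ has no failure with probability $u_n(\mathbf z)$, where $u_n=P^n1$.

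**Definition 3** *Let $\ell,n\ge1$, $\mathbf z\sim\rho^m$ and $h=\mathcal A(\mathbf z)$. The $(\ell,n)$-test runs one leg from $\mathbf z$, whose end is called the hub. It then runs $\ell-1$ independent legs from the hub. It passes if no move fails.*

This arrangement of legs is the parallel method of Besag and Clifford [15] for Monte Carlo significance tests. By self-adjointness,
$$\Pr\{h\in O,\ \text{pass}\}=\int_O\mu_{\ell,n}\,d\omega,\qquad \mu_{\ell,n}(h)=\langle1,P^n(u_n^{\ell-1})\rangle=\int u_n^\ell\,d\nu. \tag{3}$$
The last expression is nonincreasing in $\ell$ and in $n$. It equals $\mu_0(h)$ when either index is $0$.

The test has $1+2b\ell n$ points at position $i$, namely $z_i$ and the fresh points, which we regard as drawn in advance. The next lemma is the key step. Conditioning on one of these points can gain no more than dropping one leg, or one round from every leg.

**Lemma 2** *Let $\varphi\ge0$ be a function on $Z$, and let $\Sigma$ be its sum over the points at position $i$. Then*
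$$\int\mathbb E_{\mathbf z}[\Sigma;\text{pass}]\,d\nu\le\big(b\,\mu_{\ell,n-1}(h)+2b\ell n\,\mu_{\ell-1,n}(h)\big)\int\varphi\,d\rho. \tag{4}$$

*Proof.* By monotone convergence we may take $\varphi$ bounded. Write $\bar\varphi=\int\varphi\,d\rho$ and $\varphi_i(\mathbf z)=\varphi(z_i)$.

A successful move at position $i$ draws the $b$ points $Y\setminus\{z_i\}$ and discards the $b$ points $Y\setminus\{z_i'\}$. Define $T_i^+$ like $T_i$, but with the sum of $\varphi$ over the drawn points as an extra factor. Define $T_i^-$ in the same way with the discarded points. By Lemma 1, $T_i^+$ and $T_i^-$ are adjoint.

Let $V^\pm$ be the sum of the $2n$ products obtained from $P^n$ by replacing one factor $T_i$ with $T_i^\pm$. The sequence of positions in a leg reads the same backwards, so $V^+$ and $V^-$ are adjoint. A leg draws $2bn$ points at position $i$, so $V^+1\le2bn\bar\varphi$.

When the test passes, the points at position $i$ are the entry of the hub, the points discarded in the first leg, and the points drawn in the later legs. The hub contributes
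$$\langle1,P^n(\varphi_iu_n^{\ell-1})\rangle=\langle\varphi_i,u_n^\ell\rangle$$
to the left side of (4). The first leg contributes $\langle1,V^-(u_n^{\ell-1})\rangle$, and each later leg contributes $\langle1,P^n(u_n^{\ell-2}V^+1)\rangle$. Both of these equal $\langle V^+1,u_n^{\ell-1}\rangle$. So the $\ell$ legs together contribute at most $2b\ell n\bar\varphi\,\mu_{\ell-1,n}$.

For the hub, Jensen's inequality and $P1\le1$ give $u_n^\ell=(Pu_{n-1})^\ell\le P(u_{n-1}^\ell)$. After a successful round, the $i$th entry is one of the $b$ points drawn in the last move at position $i$. Hence $P\varphi_i\le b\bar\varphi$, and
$$\langle\varphi_i,u_n^\ell\rangle\le\langle P\varphi_i,u_{n-1}^\ell\rangle\le b\bar\varphi\,\mu_{\ell,n-1}.$$
This proves (4). ∎

Lemma 2 is all that Section 3 needs. To obtain an inequality with the same test on both sides, we also compare legs of different lengths. We use the entropy method for counting walks, as in [16].

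**Lemma 3** *For $\ell\ge2$ and $n\ge1$, we have $\mu_{\ell,n+2}/\mu_0\ge(\mu_{\ell,n}/\mu_0)^{1+\ell/n}$.*

*Proof.* Normalize $\nu$ to have mass one. We may assume $\mu_{\ell,n}=e^{-C}>0$. For $0\le t\le n$ let $v_t=e^CP^t(u_n^{\ell-1})$. By self-adjointness, $\nu_t=v_tu_{n-t}\nu$ is a probability measure. For $t<n$ define the probability kernels
$$F_t(x,dy)=\frac{u_{n-t-1}(y)}{u_{n-t}(x)}P(x,dy),\qquad B_t(y,dx)=\frac{v_t(x)}{v_{t+1}(y)}P(y,dx).$$
We have $\nu_t(dx)F_t(x,dy)=\nu_{t+1}(dy)B_t(y,dx)$. Thus $F_t$ carries $\nu_t$ to $\nu_{t+1}$, and $B_t$ carries it back.

Put $U_t=\int\log u_{n-t}\,d\nu_t$ and $W_t=\int\log v_t\,d\nu_t$. These are finite because $u_{n-t}$ and $v_t$ are bounded. The mean log-densities of $F_t$ and $B_t$ with respect to $P$ are $U_{t+1}-U_t$ and $W_t-W_{t+1}$. Let $c_t$ be their sum. Now $U_n=0$, $U_0\le0$, $W_0=C+(\ell-1)U_0$, and $W_n=\int v_n\log v_n\,d\nu\ge0$. Therefore
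$$\sum_{t<n}c_t\le C+(\ell-2)U_0\le C,$$
and some $t$ has $c_t\le C/n$.

Start from $\nu_0$ and apply the $n+2$ kernels $F_0,\dots,F_t,B_t,F_t,\dots,F_{n-1}$. The mean log-density of this path with respect to $n+2$ steps of $P$ is $c_t-U_0$. From a starting point $x$, those steps of $P$ have total mass $u_{n+2}(x)$. Jensen's inequality therefore gives $\int\log u_{n+2}\,d\nu_0\ge U_0-C/n$. A second application gives
$$\mu_{\ell,n+2}\ge e^{-C}\int(u_{n+2}/u_n)^\ell\,d\nu_0\ge e^{-C-\ell C/n},$$
as claimed. ∎

**Theorem 1** *Let $\mathcal A$ be any algorithm with a density, $\rho$ any distribution, and $g\ge0$ measurable on $\mathcal H\times Z$. Put $G(h)=\int g(h,z)\,d\rho$. Let $\widehat G$ be the average of $g(h,\cdot)$ over all $m(1+2b\ell n)$ points of the $(\ell,n)$-test, including the training sample. Then*
$$\mathbb E[\widehat G;\text{pass}]\le\Big(1+\frac1{2\ell n}\Big)\mathbb E\,G(h).$$
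*If $\ell=q\ge2$ and $n=q^2$, then also*
$$\mathbb E[\widehat G;\text{pass}]\le\Big(1+\frac1{2q^3}\Big)\Big(\mathbb E\big[G(h)^{q/(q-1)};\text{pass}\big]\Big)^{1-1/q}.$$

*Proof.* Apply (4) with $\varphi=g(h,\cdot)$, sum over $i$ and integrate over $h$. This gives
$$\mathbb E[\widehat G;\text{pass}]\le\Big(1+\frac1{2\ell n}\Big)\int G\,\max\{\mu_{\ell,n-1},\mu_{\ell-1,n}\}\,d\omega .$$
The maximum is at most $\mu_0$, which proves the first claim.

For the second, both terms of the maximum are at most $\mu_{\ell,n}^{1-1/q}\mu_0^{1/q}$. For $\mu_{\ell-1,n}$ this is Hölder's inequality. For $\mu_{\ell,n-1}$ it follows from Lemma 3 at $n-1$, because $\mu_{\ell,n+1}\le\mu_{\ell,n}$ and $\ell/(n-1)\le1/(q-1)$. Hölder's inequality in $h$ completes the proof. ∎

**Remark 1** *The generalization theorems for approximate privacy in [17] [18] concern bounded or low-sensitivity queries. Inequality (1) allows unbounded functions, but needs $\delta=0$. Theorem 1 assumes neither boundedness nor privacy. Padding the sample with unused points would not achieve this, since one training point can carry an arbitrarily large loss.*

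## 3. Differentially Private Learning Algorithm

Fix $0<\epsilon\le1$, $0<\delta<1$, $0<\beta\le1/4$ and an integer $b\ge1$. Put
$$L=\Big\lceil\log_2\frac3\delta\Big\rceil,\quad R=\Big\lceil\log_2\frac1\beta\Big\rceil,\quad J=\Big\lceil\frac{b(2L^2+1)(R+2)}{\epsilon}\Big\rceil,\quad N=mJ. \tag{5}$$
Arrange the $N$ records as an $m\times J$ array $\mathbf s=(s_{ij})$. For $\mathbf j\in\{1,\dots,J\}^m$ let
$$\mathcal A_{\mathbf s}(\mathbf j)=\mathcal A(s_{1j_1},\dots,s_{mj_m}).$$
We apply Section 2 to $\mathcal A_{\mathbf s}$, with the uniform law on $\{1,\dots,J\}$ in the role of $\rho$. A *trial* has three steps.

1. Draw a level $k\in\{1,\dots,L\}$ with probability $\alpha_k=2^{k-1}/(2^L-1)$.
2. Draw $\mathbf j$ uniformly, and draw $h=\mathcal A_{\mathbf s}(\mathbf j)$.
3. Run the $(k,k)$-test.

**Algorithm $\mathcal B$.** Toss $R$ fair coins and run one independent trial for each head. Output the $h$ of the first trial that passes, or the symbol $\perp$ if there is none. Nothing else is released.

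Drawing a level with geometric weights is a standard device in deletion arguments [8] [10].

**Proposition 1** *For every $\mathcal A$ with a density, $\mathcal B$ is $(\epsilon,\delta)$-differentially private.*

*Proof.* Let $\mathbf s$ and $\mathbf s'$ differ in the entry $(i,j)$. Put $\theta=b(2L^2+1)/J$, so that $\theta\le\epsilon/(R+2)\le1/4$. For $O\subset\mathcal H$, let $\mu(O)$ and $\mu'(O)$ be the probabilities, under $\mathbf s$ and $\mathbf s'$, that a trial passes with $h\in O$.

Call a trial *touched* if $j$ occurs among its indices at position $i$. An untouched trial never reads the changed record, so it behaves identically under $\mathbf s$ and $\mathbf s'$. Apply Lemma 2 with $\varphi=\mathbf 1_{\{j\}}$. By monotonicity, (3) and $\alpha_k=2\alpha_{k-1}$,
$$\Pr\{h\in O,\ \text{pass, touched}\}\le\theta\sum_{k=1}^L\alpha_k\int_O\mu_{k-1,k-1}\,d\omega\le\theta\big(\alpha_1+2\mu(O)\big).$$
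Hence $\mu(O)\le\mu'(O)+\theta\alpha_1+2\theta\mu(O)$. Since $(1-2\theta)^{-1}\le e^{3\theta}$ for $\theta\le1/4$,
$$\mu(O)\le e^{3\theta}\big(\mu'(O)+\theta\alpha_1\big). \tag{6}$$

Let $\tau=\mu(\mathcal H)$ and $\tau'=\mu'(\mathcal H)$. A trial is touched with probability at most $(1+2bL^2)/J\le\theta$. So $|\tau-\tau'|\le\theta$, and $1-\tau/2\le e^\theta(1-\tau'/2)$. The output law of $\mathcal B$ is
$$\Pr\{\mathcal B(\mathbf s)=\perp\}=(1-\tau/2)^R,\qquad\Pr\{\mathcal B(\mathbf s)\in O\}=\frac{\mu(O)}2\sum_{t=0}^{R-1}(1-\tau/2)^t.$$
The first probability changes by a factor of at most $e^{R\theta}\le e^\epsilon$. For the second, (6) gives
$$\Pr\{\mathcal B(\mathbf s)\in O\}\le e^{(R+2)\theta}\Big(\Pr\{\mathcal B(\mathbf s')\in O\}+\frac{R\theta\alpha_1}2\Big).$$
Since $(R+2)\theta\le\epsilon\le1$ and $\alpha_1\le\delta/2$, the additive term is at most $e\delta/4\le\delta$. Adding the two bounds covers the events that contain $\perp$. ∎

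**Remark 2** *The closest earlier test known to us is that of Bindschaedler, Shokri and Gunter [19]. They generate a synthetic record from one seed record. They release it only if enough other records could have generated it with similar probability, and a randomized threshold makes this private. That corresponds to $m=1$. For general $m$ there are $J^m$ possible seeds, which share records, and the legs replace the count.*

## 4. Error Analysis for the Private Algorithm

We first bound the chance that the test fails, which gives the main theorem. We then treat unnormalized densities and kernel methods, and finally prove two lower bounds.

### 4.1. Failure Probability and the Main Result

**Proposition 2** *The $(\ell,n)$-test fails with probability at most $2\ell n\,\mathcal I_b(\mathcal A,\rho)$.*

*Proof.* For $\psi\ge0$ we have $\langle1,T_i\psi\rangle=\langle T_i1,\psi\rangle\le\langle1,\psi\rangle$. Consider any move of the test, and apply this inequality along the moves that lead to its starting state. On the event that those moves succeed, the joint law of that state and $h$ is dominated by $\nu(d\mathbf z)\,\omega(dh)$. By (2) and convexity, the move is the first to fail with probability at most
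$$\mathbb E\int\Big(w_0-\sum_{c=1}^bw_c\Big)_+d\omega\le\frac1b\sum_{c=1}^b\mathbb E\int(w_0-bw_c)_+\,d\omega,$$
where now $\mathbf z\sim\rho^m$. For a move at position $i$, the right side is the $i$th term of $\mathcal I_b$. There are $2\ell n$ moves at each position. ∎

**Theorem 2** *Let $\mathcal A$ be any algorithm on $m$ points whose density can be evaluated exactly. Let $0<\epsilon\le1$, $0<\delta<1$, $0<\beta\le1/4$, and let $b\ge1$ be an integer. With the parameters (5), $\mathcal B$ uses*
$$N=O\Big(\frac{b\,m}{\epsilon}\log^2\frac3\delta\,\log\frac1\beta\Big)$$
*records and has the following properties.*

1. *It is $(\epsilon,\delta)$-differentially private on all of $Z^N$.*
2. *It runs $\mathcal A$ at most $R$ times and evaluates the density at most $N$ times.*
3. *For every $\rho$, if $\mathbf s\sim\rho^N$ and $\mathbf z\sim\rho^m$, then*
$$d_{TV}\big(\mathcal B(\mathbf s),\mathcal A(\mathbf z)\big)\le\beta+2L^2\,\mathcal I_b(\mathcal A,\rho).$$

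*Proof.* The first claim is Proposition 1. A trial needs one evaluation at the start and $b$ more for each move. The total is at most $R(1+2bmL^2)\le N$, which is the second claim.

For the third, generate the first trial before tossing the coins. It reads one record from each row, so its $h$ has the law of $\mathcal A(\mathbf z)$. Algorithm $\mathcal B$ outputs this $h$ unless there is no head or the trial fails. There is no head with probability $2^{-R}\le\beta$. Given $\mathbf s$, the trial fails with probability at most $2L^2\mathcal I_b(\mathcal A_{\mathbf s},\text{uniform})$, by Proposition 2.

In this instability, a resampled index equal to the old one contributes zero. A different index selects an independent draw from $\rho$. Hence
$$\mathbb E_{\mathbf s}\,\mathcal I_b(\mathcal A_{\mathbf s},\text{uniform})=(1-1/J)\,\mathcal I_b(\mathcal A,\rho),$$
and the claim follows. ∎

For example, suppose that $\mathcal A$ is $(1,\delta_0)$-differentially private with $\delta_0\le\beta/(2mL^2)$. Taking $b=3$ improves its privacy parameters to $(\epsilon,\delta)$ and moves its output law by at most $2\beta$.

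### 4.2. Densities Known up to Normalization

For posterior sampling and the exponential mechanism, one often knows only $\tilde p(h|\mathbf z)=C(\mathbf z)p(h|\mathbf z)$, with an unknown constant $C(\mathbf z)>0$. The auxiliary samples of the exchange algorithm [20] remove this constant.

**Theorem 3** *Suppose that $\mathcal A$ can be sampled exactly and $\tilde p$ can be evaluated exactly. Take the parameters (5) with $b=2$. There is an $(\epsilon,\delta)$-differentially private algorithm on $N$ records which runs $\mathcal A$ at most $N$ times and evaluates $\tilde p$ at most $5N$ times. On i.i.d. data from any $\rho$, its output is within total variation distance $\beta+6L^2\mathcal I_{5/4}(\mathcal A,\rho)$ of that of $\mathcal A$.*

*Proof.* We change only the arc lengths. In each move put $h_0=h$, and draw $h_1=\mathcal A(\mathbf z_1)$ and $h_2=\mathcal A(\mathbf z_2)$ independently. Use
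$$w_c=\prod_{d=0}^2p(h_d|\mathbf z_{c+d}),$$
with labels modulo $3$. All three products involve the same normalizing constants. So their ratios, which determine the move, can be computed from nine values of $\tilde p$. There are at most $2mL^2R$ moves, which gives the stated counts.

In the proof of Lemma 1, the measure $\nu$ and the laws of $h_1,h_2$ now contribute the factor $w_0$ against $\rho^3\otimes\omega^2$. Relabeling the $\zeta_c$ cyclically, with the $h_d$ fixed, again rotates the circle. Thus Lemma 1 holds, and Lemma 2 and Proposition 1 follow unchanged.

In Proposition 2, the bound for one move becomes the average over $c=1,2$ of $\mathbb E\int(w_0-2w_c)_+\,d\omega^3$. Since $(5/4)^3\le2$,
$$\min\{w_0,2w_c\}\ge\prod_{d=0}^2\min\Big\{p(h_d|\mathbf z_d),\ \tfrac54\,p(h_d|\mathbf z_{c+d})\Big\}.$$
Put $a_d=\int(p(\cdot|\mathbf z_d)-\frac54p(\cdot|\mathbf z_{c+d}))_+\,d\omega$. Integration gives
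$$\int(w_0-2w_c)_+\,d\omega^3\le1-\prod_{d}(1-a_d)\le a_0+a_1+a_2.$$
Each $\mathbb Ea_d$ is the $i$th term of $\mathcal I_{5/4}$. So the proof of Theorem 2 applies with $3\mathcal I_{5/4}$ in place of $\mathcal I_b$. ∎

### 4.3. Error Bound for Kernel Algorithms

Let $Z=X\times\mathbb R$, with $X$ a compact metric space. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$, and put $\kappa^2=\sup_xK(x,x)$ and $\mathcal E(f)=\int(f(x)-y)^2d\rho$. Let $\mathbf z\mapsto f_{\mathbf z}\in\mathcal H_K$ be any measurable learning rule.

The scalar noise in [3] protects a single evaluation of the learned function, but it leaves differences between evaluations unchanged. We use Gaussian process noise instead, as in [21]. For an orthonormal basis $(e_k)$ and independent standard normal $\xi_k$, let
$$\mathcal A(\mathbf z)=f_{\mathbf z}+\sigma\sum_k\xi_ke_k,$$
identified with its coefficient sequence $h=(h_k)$. The series converges almost surely in $L^2_{\rho_X}$. By the Cameron–Martin formula, the density with respect to the law of the noise is
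$$p(h|\mathbf z)=\exp\Big(\frac1{\sigma^2}\sum_kh_k\langle f_{\mathbf z},e_k\rangle_K-\frac{\|f_{\mathbf z}\|_K^2}{2\sigma^2}\Big).$$
So one evaluation costs one run of the learning rule. In infinite dimension, the required linear functionals of the noise are jointly Gaussian. They can be generated successively from their Gram matrix, together with any finite list of predictions.

**Theorem 4** *Take the parameters (5) with $b=3$. Fix $\Delta>0$, and put $\eta=\beta/(2mL^2)$ and $\sigma^2=8\Delta^2\log(1/\eta)$. For every learning rule, $\mathcal B$ is $(\epsilon,\delta)$-differentially private and runs the rule at most $N$ times. Suppose that the data are i.i.d. from $\rho$ and*
$$\Pr\big\{\|f_{\mathbf z}-f_{\mathbf z^{(i)}}\|_K>\Delta\big\}\le\eta,\qquad i=1,\dots,m. \tag{7}$$
*Then $d_{TV}(\mathcal B(\mathbf s),\mathcal A(\mathbf z))\le3\beta$. If also $|y|\le M$ almost surely, and $\hat f$ is the output clipped to $[-M,M]$ with $\perp$ read as $0$, then*
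$$\mathbb E\,\mathcal E(\hat f)\le\mathbb E\,\mathcal E(f_{\mathbf z})+8\kappa^2\Delta^2\log(1/\eta)+12M^2\beta .$$

*Proof.* Let $d=\|f_{\mathbf z}-f_{\mathbf z^{(i)}}\|_K/\sigma$. Under $\mathcal A(\mathbf z)$, the logarithm of the ratio of the two densities is normal with mean $d^2/2$ and variance $d^2$. Note that $\Delta/\sigma\le1$. If $0<d\le\Delta/\sigma$, this logarithm exceeds $\log3$ with probability at most $e^{-1/(8d^2)}\le\eta$. By (7), $\mathcal I_3\le2m\eta=\beta/L^2$, and Theorem 2 gives the bound $3\beta$.

The noise adds $\sigma^2\int K(x,x)\,d\rho_X\le\kappa^2\sigma^2$ to the expected error. Clipping does not increase the error and keeps it in $[0,4M^2]$. This proves the last claim. ∎

As an illustration, take the regularized least squares rule of [3],
$$f_{\mathbf z}=\arg\min_{f\in\mathcal H_K}\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^2.$$
Assume that $|y|\le M$, $m\ge4$, $\lambda\ge m^{-1/2}$, and that the regression function satisfies $\|f_\rho\|_K\le B$. Strong convexity gives
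$$\|f_{\mathbf z}-f_{\mathbf z^{(i)}}\|_K\le\frac{2\kappa(\kappa\|f_{\mathbf z}\|_K+M)}{\lambda m}.$$
The population minimizer $f_\lambda$ has norm at most $B$. Theorem 1 of [22] states that $\|f_{\mathbf z}-f_\lambda\|_K\le6\kappa M\log(2/\eta)/(\lambda\sqrt m)$ with probability at least $1-\eta$. So (7) holds with $\Delta=O(\log(2/\eta)/(\lambda m))$, where the constant depends on $\kappa,M,B$. The worst-case bound in [3] has order $\lambda^{-3/2}m^{-1}$.

With $\beta=1/m$, the error exceeds that of the non-private rule on $m$ points by $O(\log^3(mL)/m)$. Privacy holds even if the assumptions on $y$ and $f_\rho$ are false. For minimax rates by methods specific to kernels, see [23].

### 4.4. Lower Bounds

The first bound concerns the number of records.

**Proposition 3** *Let $0<\epsilon\le1$, $\delta>0$ and $1\le t\le m$. There are an algorithm $\mathcal A$ and a family of distributions with $\mathcal I_1(\mathcal A,\rho)\le2te^{-t}$ for which the following holds. Any $(\epsilon,\delta)$-differentially private algorithm on $N$ records that is within total variation distance $1/8$ of $\mathcal A$ on this family has*
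$$N\ge\frac m{2\epsilon t}\log\frac\epsilon{4\delta}.$$

*Proof.* Take $Z=\mathcal H=\{0,\dots,U\}$ with $U\ge\epsilon/\delta$, and $\mathcal A(\mathbf z)=\max_iz_i$. For $v\ge1$, let $\rho_v$ put mass $t/m$ on $v$ and the rest on $0$. Resampling a given entry changes the output with probability $2(t/m)(1-t/m)^m$. This gives the bound on $\mathcal I_1$.

Under $\rho_v$, algorithm $\mathcal A$ outputs $v$ with probability at least $1-e^{-1}>5/8$. So the private algorithm does so with probability at least $1/2$. Choose a $v$ that it outputs with probability at most $1/U\le\delta/\epsilon$ on the all-zero data set. On a data set with $k$ nonzero records, iterating Definition 1 bounds this probability by $2e^{k\epsilon}\delta/\epsilon$. Averaging over the binomial law of $k$, and using $e^\epsilon-1\le2\epsilon$, gives $1/2\le(2\delta/\epsilon)e^{2\epsilon Nt/m}$. ∎

Take $t$ of order $\log L$, large enough that Theorem 2 with $b=1$ and $\beta=1/16$ achieves distance $1/8$. For $\delta\le\epsilon^2/16$ and $m\ge t$, the sample size of that theorem is then optimal up to a factor $O(L\log L)$.

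The second bound shows that independent runs of $\mathcal A$ cannot replace access to its density.

**Proposition 4** *Fix $N$, $t$, $\epsilon$ and $\delta<1/(2N)$. Let $m=1$ and $Z=\mathcal H=\{0,\dots,U\}$ with $U$ large enough. Consider procedures on $N$ records that access $\mathcal A$ only through at most $t$ independent runs on inputs of their choice. No such procedure is both $(\epsilon,\delta)$-differentially private for every $\mathcal A$ and within total variation distance $1/2$ of $\mathcal A$ whenever $\mathcal I_1(\mathcal A,\rho)=0$.*

*Proof.* Choose independent uniform subsets $S,V,V_1,\dots,V_U$ of $\{1,\dots,U\}$, each of size $D=\lfloor\sqrt U\rfloor$. Let $\rho$ be uniform on $S$. For $z\in S$, let $\mathcal A(z)$ be uniform on $V$ and $\mathcal A'(z)$ uniform on $V_z$. Both return $0$ off $S$. Then $\mathcal I_1(\mathcal A,\rho)=0$.

Let $U\to\infty$. The chance of querying an element of $S$ that is not a record is $O(tD/U)$. The chance of a repeated nonzero answer is $O(t^2/D)$. So with either algorithm, the procedure's view is within $o(1)$ of the same ideal view. In that view, runs on records return independent uniform elements of $\{1,\dots,U\}$, and other runs return $0$.

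With $\mathcal A$, the output must lie in $V$ with probability at least $1/2$. An element that no run returned lies in $V$ with conditional probability $o(1)$. Hence, with probability at least $1/2-o(1)$, the output was returned by a run on a record. The same is true with $\mathcal A'$, so in that case
$$\sum_{j=1}^N\Pr\{\text{output}\in V_{s_j}\}\ge\tfrac12-o(1).$$
If the input record $s_j$ is replaced by an independent draw, the output lies in $V_{s_j}$ with probability at most $t/D+D/U$. Privacy therefore bounds each term of the sum by $\delta+o(1)$. This contradicts $N\delta<1/2$. ∎

## 5. Conclusions

Theorem 2 separates privacy from the analysis of the learning algorithm. Given exact densities, privacy holds for every algorithm and every data set. Accuracy requires only that $\mathcal I_b$ be small compared with $1/\log^2(3/\delta)$. For output perturbation, this is a replace-one estimate of the kind that learning theory already supplies.

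The advance over the deletion arguments of [7] [8] [9] [10] [11] is computational. A search over sets of deleted records is replaced by at most one likelihood evaluation per record. To our knowledge, no earlier general reduction combines worst-case privacy with linear sample size and linear query complexity under an average-case stability assumption. The query lower bounds in [9] concern the value of a statistic on the whole data set. They do not apply here, because $\mathcal A$ is run on a subsample.

The method gives approximate privacy only, and its cost of $1/\epsilon$ in samples is multiplicative. We have not determined whether the factor $\log^2(3/\delta)$ can be reduced to $\log(3/\delta)$ with polynomially many evaluations. We have also not treated densities that are known only approximately.
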